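# Locally optimal Wasserstein confidence balls for persistent homology of density filtration

Claude

*Autonomous unpublished manuscript*

Shin [2016] gave an asymptotic confidence band, in the bottleneck distance, for the persistence diagram of a kernel-smoothed density. This report constructs a finite-sample confidence ball for the diagram of the density itself, in the stronger $q$-Wasserstein distance. We assume that the density lies in a known Hölder ball of smoothness $\beta$ on the $d$-dimensional torus, and that $1\le q<\infty$ and $q>d/\beta$. The radius is computed from the data and adapts to the set where the density is nearly flat. At every smooth positive Morse–Bott density in the interior of the Hölder ball, the radius is $n^{-e}$ up to logarithmic factors, and no confidence set valid over the Hölder ball can have a diameter of smaller order at that density. If $k$ is the largest dimension of a critical manifold, then

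$$
e=\min\left\{\frac{\beta-d_*/(2q)}{2\beta+d},\ \frac{\beta-d_*/q}{2\beta+d-d_*/2}\right\},\qquad d_*=d-(d-k)\min\{1,(\beta-1)_+\}. \tag{1}
$$

Section 1 reviews earlier work. Section 2 constructs the ball and shows how to centre it at the diagram of a Rips complex. Section 3 proves the lower bound.

## 1 Summary of Shin [2016] and related work

### 1.1 Notation and Assumptions

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A density with bounded support in $\mathbb R^d$ can be rescaled to fit inside the torus, and this preserves the topology of its upper level sets at positive levels.

For continuous $f$, let $\mathrm{PH}_*(f)$ be the persistence diagram of $\{f\ge L\}_{L\in\mathbb R}$, in all degrees and over a fixed field. We also call its points bars. For each $\eta>0$, only finitely many bars are longer than $\eta$.

**Definition 1.** Consider partial matchings between two diagrams that preserve degree and match infinite bars with infinite bars. A matched pair costs the $\ell^\infty$ distance between its finite coordinates. An unmatched bar costs half its length. The distance $W_q$ is the infimum of the $\ell^q$ norm of the costs, and $d_B=W_\infty$.

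Thus $d_B\le W_q$. Unlike $d_B$, the distance $W_q$ controls the $\ell^q$ norm of the lengths of all finite bars. The stability theorem says that $\eta$-interleaved filtrations have diagrams within $\eta$ in $d_B$. In particular $d_B(\mathrm{PH}_*(f),\mathrm{PH}_*(g))\le\|f-g\|_\infty$ [Chazal et al., 2016].

**Definition 2.** Let $\Sigma(\beta,M)$ be the set of densities with $\|p\|_{C^\beta}\le M$. Here the norm bounds the derivatives up to order $b=\lceil\beta\rceil-1$ and the $(\beta-b)$-Hölder constants of those of order $b$. A random set $\mathcal C_n$ of diagrams is *honest* if $\mathbb P_p(\mathrm{PH}_*(p)\in\mathcal C_n)\ge1-\alpha$ for every $p\in\Sigma(\beta,M)$.

Coverage needs only the first assumption below.

**Assumption 1.** We have $p\in\Sigma(\beta,M)$ with $\beta$ and $M$ known. Moreover $1\le q<\infty$, $q>d/\beta$ and $0<\alpha<1/4$.

Put $m=\lceil3\beta\rceil+2d+2$ and $\nu=\min\{1,(\beta-1)_+\}$. The second assumption is used only to bound the radius. The procedure does not know whether it holds.

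**Assumption 2.** We have $p\in C^m$, and there are $\kappa\in[0,d]$ and $C<\infty$ such that $\operatorname{vol}\{|\nabla p|\le t\}\le Ct^\kappa$ for all $t>0$.

Under Assumption 2 we set $d_*=d-\kappa\nu$ and define $e$ by the first formula in (1). Every $C^m$ density satisfies the assumption with $\kappa=0$.

**Definition 3.** A $C^\infty$ function is *Morse–Bott* if its critical set is a finite disjoint union of closed submanifolds and its Hessian is nondegenerate in the directions normal to them.

Such a function has a finite diagram. The size of its gradient is comparable to the distance to the critical set, so Assumption 2 holds with $\kappa=d-k$. Morse functions are the case $k=0$.

We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le C(\log n)^Cb$. Constants depend on $d,\beta,M,q,\alpha$, and also on $p$ in statements about one fixed density.

#### 1.1.1 Key results

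Following Bobrowski et al. [2014], Shin filters a union of balls of radius $r$ around the data by the values of a kernel density estimator $\widehat p_r$. Let $\widetilde{\mathrm{PH}}_*$ be the resulting diagram and $p_r=\mathbb E\widehat p_r$. For fixed $r$, the proof of Theorem 4 there gives

$$
\limsup_{n\to\infty}\ \mathbb P\Big(d_B\big(\widetilde{\mathrm{PH}}_*,\mathrm{PH}_*(p_r)\big)>\widehat C_\alpha/\sqrt n+\widehat c_r\Big)\le\alpha. \tag{2}
$$

Here $\widehat C_\alpha$ is a bootstrap quantile, and $\widehat c_r$ measures the variation of $\widehat p_r$ over the balls. In general $\widehat c_r$ does not tend to zero. Shin and Rinaldo [2017] continue this approach. Fasy et al. [2014] give bands centred at the diagram of $\widehat p_r$, and Chazal et al. [2014] justify bootstrapping $d_B$ directly when $p_r$ is Morse. The last two works also concern $d_B$ and $p_r$.

For finite $q$, one can combine a uniform band for $p$ with the stability inequalities of Cohen-Steiner et al. [2010] and Perez [2020], using the bar counts of Buhovsky et al. [2022] for higher smoothness. This leads to a radius of roughly

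$$
n^{-(\beta-d/q)/(2\beta+d)} \tag{3}
$$

at every density. We claim no novelty for that worst-case rate. The exponent $e$ is always strictly larger than the exponent in (3).

For a Morse density and $\beta>2$, the value $e=\beta/(2\beta+d)$ is to be expected, because the Hessian can then be estimated. In the other cases many short bars can go undetected, and the task is to bound their total size. We know of no earlier result giving the optimal size of an honest $W_q$ confidence set at a given density.

Several tools below are borrowed. Lemma 1 extends the cellular stability theorem of Skraba and Turner [2020] and uses their straight-line homotopy. Counting bars cube by cube with the Mayer–Vietoris sequence follows Buhovsky et al. [2022]. Estimating squared bias to set a radius, and bounding diameters from below by testing, follow Robins and van der Vaart [2006]; see also Bull and Nickl [2013] and Carpentier [2013]. The priors in Section 3 are of the kind studied by Ingster and Suslina [2003].

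The new step is to bound, from the data, how many coefficients at each scale can affect the diagram at all.

## 2 How to calculate a Wasserstein confidence ball

Our objective is to find a diagram $\widehat D$ and a radius $\widehat R$ such that $W_q(\widehat D,\mathrm{PH}_*(p))\le\widehat R$ with probability at least $1-\alpha$. We pass from a kernel estimator to $p$ one scale at a time.

### 2.1 Splines and stability

For $j\ge1$ let $r_j=2^{-j}$ and $N_j=2^{jd}$. The *nodes* of level $j$ are the $N_j$ points of $r_j\mathbb Z^d/\mathbb Z^d$. Let $\Phi$ be the tensor-product cardinal B-spline of degree $m$, supported on $[0,m+1]^d$. Let $\Phi_{j,v}$ be the periodization of $\Phi((\cdot-v)/r_j)$, and let $\mathcal S_j$ be the span of these functions over the nodes $v$.

We use the following standard facts [de Boor, 2001]. The spaces $\mathcal S_j$ are nested and consist of $C^{m-1}$ functions. The $\Phi_{j,v}$ form a nonnegative partition of unity. With $C_1=2\sqrt d$,

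$$
\Big|\nabla\sum_vc_v\Phi_{j,v}(x)\Big|\le C_1r_j^{-1}\max\{|c_v|:x\in\operatorname{supp}\Phi_{j,v}\}. \tag{4}
$$

Choose a bounded, compactly supported kernel $K$ such that $\Phi*K$ has integral one and vanishing moments of orders $1,\dots,m$. This prescribes finitely many moments of $K$, so a polynomial on a cube will do. Let $p_r=r^{-d}K(\cdot/r)*p$, and define

$$
u_j=\sum_vp_{r_j}(v)\Phi_{j,v},\qquad u_j-u_{j-1}=\sum_v\theta_j(v)\Phi_{j,v}.
$$

Then $u_j\to p$ uniformly. By the refinement relation for B-splines, $\theta_j(v)=\mathbb E\psi_{j,v}(X_1)$ for a known function $\psi_{j,v}$ that is bounded by $CN_j$ and supported within $Cr_j$ of $v$.

On $\mathbb R^d$, every polynomial $P$ of degree at most $m$ satisfies $\sum_{v\in\mathbb Z^d}P(v)\Phi(\cdot-v)=\Phi*P$. Hence $p\mapsto u_j$ reproduces these polynomials, and the functional $\theta_j(v)$ annihilates them. Taylor's formula gives

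$$
|\theta_j(v)|\le C_2\|p\|_{C^\gamma}r_j^\gamma\qquad\text{for }\gamma\in\{\beta,m\}. \tag{5}
$$

Put $B_j=C_2Mr_j^\beta$.

**Lemma 1.** *If $f\in\mathcal S_j$ and $w=\sum_vc_v\Phi_{j,v}$, then*

$$
W_q\big(\mathrm{PH}_*(f),\mathrm{PH}_*(f+w)\big)\le A\|c\|_{\ell^q},\qquad A=\big((m+1)(dm+2)\big)^{d/q}.
$$

*Proof.* Realize the torus as a product of polygons, so that elements of $\mathcal S_j$ are semialgebraic and have finite diagrams. On each closed face $F$ of the grid, they are polynomials of degree at most $D=dm$.

*Counting endpoints.* Fix $g\in\mathcal S_j$. For a union $Y$ of closed faces, let $\mu_Y(z)$ be the number of bar endpoints of $g|_Y$ equal to $z$. For small $\eta>0$,

$$
\mu_Y(z)=\dim H_*\big(Y\cap\{g\ge z-\eta\},\,Y\cap\{g\ge z+\eta\}\big).
$$

The relative Mayer–Vietoris sequence applies to compact semialgebraic sets, and it gives $\mu_{Y\cup Y'}\le\mu_Y+\mu_{Y'}+\mu_{Y\cap Y'}$. Cutting the torus successively along the grid hyperplanes produces each face exactly once. Hence

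$$
\mu_{\mathbb T^d}(z)\le\sum_F\mu_F(z). \tag{6}
$$

A polynomial of degree at most $D$ on an $i$-dimensional box has at most $(D+1)^i$ finite bar endpoints [Buhovsky et al., 2022, Section 4]. Indeed, after a generic perturbation, each endpoint comes from its own critical point on an open face, and Bézout's theorem allows at most $(D-1)^l$ of these on an $l$-dimensional face.

*Following endpoints.* Put $f_t=f+tw$ for $t\in[0,1]$. Hardt's theorem [1980] says that a semialgebraic family of pairs is topologically trivial over each piece of a finite semialgebraic partition of its parameter space. So the ranks of the maps induced by $\{f_t\ge L'\}\subset\{f_t\ge L\}$ are semialgebraic functions of $(t,L,L')$, both on the torus and on each face. The multiplicities of diagram points are then semialgebraic as well.

By cell decomposition, removing finitely many values of $t$ leaves open intervals with the following property. On each interval, the endpoints of all these diagrams are listed by continuous functions $z_1(t)<\dots<z_s(t)$, and their pairings and multiplicities are constant.

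Suppose $z_i$ is an endpoint for the face $F$. For $t'$ close to $t$, stability on $F$ and the gaps between the $z_l(t)$ force

$$
|z_i(t)-z_i(t')|\le|t-t'|\,\|w\|_{L^\infty(F)}.
$$

This local bound extends to the whole interval. Match each bar on the torus with its continuation and apply (6). For $t,t'$ in one interval,

$$
W_q^q\big(\mathrm{PH}_*(f_t),\mathrm{PH}_*(f_{t'})\big)\le\sum_F\sum_i\mu_F(z_i)\,|z_i(t)-z_i(t')|^q\le|t-t'|^q\sum_F(D+1)^{\dim F}\|w\|_{L^\infty(F)}^q.
$$

The number of bars is bounded uniformly in $t$, so stability makes the path continuous in $W_q$. The triangle inequality therefore extends the bound to $t=0$, $t'=1$.

Assign each face to the grid cube $Q$ with the same lowest vertex. The last sum is then at most $(D+2)^d\sum_Q\|w\|^q_{L^\infty(Q)}$. Each spline is supported on at most $(m+1)^d$ cubes, so this is at most $(D+2)^d(m+1)^d\|c\|_{\ell^q}^q$. □

**Lemma 2.** *Let $f,w$ be twice continuously differentiable, with $|\nabla w|<|\nabla f|$ on $\operatorname{supp}w$. Then $\mathrm{PH}_*(f+w)=\mathrm{PH}_*(f)$.*

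*Proof.* This is Moser's path argument. The gradient of $f_t=f+tw$ does not vanish on $\operatorname{supp}w$ for $t\in[0,1]$. So the field $-w\nabla f_t/|\nabla f_t|^2$, extended by zero, is continuously differentiable. Its flow $\phi_t$ satisfies $\frac{d}{dt}f_t(\phi_t(x))=0$. Hence $(f+w)\circ\phi_1=f$, and $\phi_1$ is a homeomorphism. □

### 2.2 The radius

Let $n\ge3\cdot2^d$, and take three disjoint blocks of $\lfloor n/3\rfloor$ observations. Block 0 gives the kernel density estimators $\widehat p_{r_j}$ and the splines $\widehat u_j=\sum_v\widehat p_{r_j}(v)\Phi_{j,v}$. Blocks 1 and 2 give the sample means $\widehat\theta_j^{(1)}(v)$ and $\widehat\theta_j^{(2)}(v)$ of $\psi_{j,v}$. Put

$$
s_j=C_0(\log n)^{3/2}\sqrt{N_j/n},\qquad j_n=\Big\lceil\max\Big\{1,\frac1{\beta-d/q}\Big\}\log_2n\Big\rceil,
$$

where $C_0=C_0(d,\beta,M,q,\alpha)$ is fixed in the proof of Theorem 4.

Call $J\ge1$ a *base level* if $N_J\le n$. For each base level we make the following definitions, for $J<j\le j_n$.

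1. **Slopes.** Let $\tau_J=2C_1s_J/r_J$. Let $\mathcal T$ consist of $\tau_J,2\tau_J,4\tau_J,\dots$, up to the first term that is at least $\|\nabla\widehat u_J\|_\infty$. This norm is at most $Cn^2$, so $|\mathcal T|\lesssim\log n$. For $t\in\mathcal T$, let $G_{j,t}$ be the set of level-$j$ nodes within $\ell^\infty$ distance $2(m+1)r_j$ of $\{|\nabla\widehat u_J|\le t\}$.

2. **Largest coefficient.** Let $H_j=\min\{B_j,\max_v|\widehat\theta^{(1)}_j(v)|+s_j\}$ if $N_j\le n$, and $H_j=B_j$ otherwise.

3. **Sums of squares.** To bound $S_{j,t}=\sum_{v\in G_{j,t}}\theta_j(v)^2$, let
$$
\widehat S_{j,t}=\sum_{v\in G_{j,t}}\widehat\theta^{(1)}_j(v)\widehat\theta^{(2)}_j(v),\qquad U_{j,t}=2\big(\widehat S_{j,t}+s_j^2|G_{j,t}|^{1/2}\big)_+.
$$

4. **Number of relevant coefficients.** Let $\eta_{i,t}=r_it/(4C_1j_n)$ and $a_{j,\tau_J}=|G_{j,\tau_J}|$. For $t>\tau_J$, let
$$
a_{j,t}=\min\Big\{|G_{j,t}|,\ (2m+3)^d\sum_{J<i\le j:\ H_i\ge\eta_{i,t}}\Big(\frac{r_i}{r_j}\Big)^d\frac{U_{i,t}}{\eta_{i,t}^2}\Big\}. \tag{7}
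$$

Consider a vector with at most $a$ nonzero entries, each bounded by $H$ in absolute value, whose squares sum to at most $U$. By Hölder's inequality, its $\ell^q$ norm is at most

$$
T(a,H,U)=\begin{cases}\min\{a^{1/q}H,\ a^{1/q-1/2}U^{1/2}\},&q\le2,\\[2pt] \min\{a^{1/q}H,\ U^{1/q}H^{1-2/q}\},&q>2.\end{cases}
$$

The function $T$ is nondecreasing in each argument. Define

$$
\widehat R_J=A\Big(s_JN_J^{1/q}+\sum_{J<j\le j_n}\sum_{t\in\mathcal T}T(a_{j,t},H_j,U_{j,t})+\sum_{j>j_n}B_jN_j^{1/q}\Big). \tag{8}
$$

The last sum is geometric and is $O(1/n)$. Let $\widehat J$ minimize $\widehat R_J$ over the base levels, and set $\widehat R=\widehat R_{\widehat J}$ and $\widehat D=\mathrm{PH}_*(\widehat u_{\widehat J})$.

Let $E$ be the event on which

$$
|\widehat p_{r_j}(v)-p_{r_j}(v)|\le s_j,\quad|\widehat\theta_j^{(1)}(v)-\theta_j(v)|\le s_j\qquad\text{for all }v\text{, whenever }N_j\le n, \tag{9}
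$$

$$
|\widehat S_{j,t}-S_{j,t}|\le\tfrac12S_{j,t}+s_j^2|G_{j,t}|^{1/2}\qquad\text{for all }J,j,t. \tag{10}
$$

On $E$ we have $|\theta_j(v)|\le H_j$ and

$$
S_{j,t}\le U_{j,t}\le3S_{j,t}+4s_j^2|G_{j,t}|^{1/2}. \tag{11}
$$

**Theorem 3.** *Under Assumption 1, on the event $E$, every base level $J$ satisfies*

$$
W_q\big(\mathrm{PH}_*(\widehat u_J),\mathrm{PH}_*(p)\big)\le\widehat R_J.
$$

*Proof.* By Lemma 1 and (9), passing from $\widehat u_J$ to $u_J$ costs at most $As_JN_J^{1/q}$. For $j>j_n$, passing from $u_{j-1}$ to $u_j$ costs at most $AB_jN_j^{1/q}$.

Now let $J<j\le j_n$, and write $\theta_i^*(x)=\max\{|\theta_i(v)|:x\in\operatorname{supp}\Phi_{i,v}\}$. Call a level-$j$ node $v$ *active* if some $x\in\operatorname{supp}\Phi_{j,v}$ satisfies

$$
|\nabla u_{j-1}(x)|\le C_1\theta_j^*(x)/r_j. \tag{12}
$$

By (4) and Lemma 2, adding all the inactive terms $\theta_j(v)\Phi_{j,v}$ to $u_{j-1}$ does not change its diagram. Applying Lemma 1 to the remaining terms gives

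$$
W_q\big(\mathrm{PH}_*(u_{j-1}),\mathrm{PH}_*(u_j)\big)\le A\Big(\sum_{v\text{ active}}|\theta_j(v)|^q\Big)^{1/q}. \tag{13}
$$

Label each level-$j$ node $v$ by the least $t\in\mathcal T$ such that $|\nabla\widehat u_J|\le t$ somewhere on $\operatorname{supp}\Phi_{j,v}$. A node with label $t$ lies in $G_{j,t}$. We claim that at most $a_{j,t}$ active nodes have label $t$. This is clear for $t=\tau_J$.

Let $v$ be active with label $t\ge2\tau_J$, and let $x$ be as in (12). Then $|\nabla\widehat u_J(x)|>t/2$. By (4) and (9), $|\nabla\widehat u_J-\nabla u_J|\le\tau_J/2\le t/4$. Using (4) again together with (12),

$$
t/4<|\nabla u_J(x)|\le\sum_{J<i\le j}C_1\theta_i^*(x)/r_i.
$$

So there are a level $i\in(J,j]$ and a node $v'$ with $x\in\operatorname{supp}\Phi_{i,v'}$ and $|\theta_i(v')|\ge\eta_{i,t}$. In particular $H_i\ge\eta_{i,t}$. The supports of $\Phi_{i,v'}$ and $\Phi_{j,v}$ meet, so $v'\in G_{i,t}$.

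By (11), level $i$ has at most $U_{i,t}/\eta_{i,t}^2$ such nodes $v'$. The support of each one meets at most $(2m+3)^d(r_i/r_j)^d$ supports of level $j$. This proves the claim, and so the right side of (13) is at most $A\sum_tT(a_{j,t},H_j,U_{j,t})$.

Summing over the levels shows that $W_q(\mathrm{PH}_*(\widehat u_J),\mathrm{PH}_*(u_j))\le\widehat R_J$ for all $j\ge J$. It remains to let $j\to\infty$. Compose an optimal matching with a matching between $\mathrm{PH}_*(u_j)$ and $\mathrm{PH}_*(p)$ whose bottleneck cost tends to zero. This raises each individual cost by at most $o(1)$.

Along a subsequence, each of the finitely many bars of $\mathrm{PH}_*(\widehat u_J)$ has a fixed partner, no partner, or partners approaching the diagonal. Leave it unmatched in the last two cases. By Fatou's lemma, the resulting matching costs at most $\widehat R_J$. □

The following theorem is the main result, and replaces (2).

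**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) For every $n\ge3\cdot2^d$, we have $\mathbb P_p(E)\ge1-\alpha$. Hence*

$$
\mathbb P_p\Big(W_q\big(\widehat D,\mathrm{PH}_*(p)\big)>\widehat R\Big)\le\alpha.
$$

*(b) For every sample, $\widehat R\preceq n^{-(\beta-d/q)/(2\beta+d)}$.*

*(c) If Assumption 2 also holds, then for all large $n$ we have $\widehat R\preceq n^{-e}$ on $E$.*

*Proof.* Throughout, put

$$
\sigma(r)=(nr^d)^{-1/2},\qquad h=n^{-1/(2\beta+d)}.
$$

(a) The summands in (9) are bounded by $CN_j$ and have variance at most $CN_j$. There are $O(n)$ inequalities, and $N_j\le n$. By Bernstein's inequality, (9) fails with probability at most $\alpha/2$ when $C_0$ is large.

For (10), condition on block 0, which fixes the sets $G_{j,t}$. The functions $\psi_{j,v}$ have bounded overlap, so $\mathbb E(\sum_vc_v\psi_{j,v}(X_1))^2\le CN_j\sum_vc_v^2$. Hence the covariance matrix $\Gamma$ of $(\widehat\theta_j^{(1)}(v))_{v\in G_{j,t}}$ has operator norm at most $\lambda=CN_j/n$. Dropping indices, independence of blocks 1 and 2 gives $\mathbb E\widehat S=S$ and

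$$
\operatorname{Var}\widehat S=2\theta^\top\Gamma\theta+\operatorname{tr}\Gamma^2\le2\lambda S+\lambda^2|G|.
$$

We may assume $G\ne\emptyset$. For $z\ge1$, Chebyshev's inequality shows that, outside an event of probability $z^{-2}$,

$$
|\widehat S-S|\le z\sqrt{2\lambda S}+z\lambda|G|^{1/2}\le S/2+2z^2\lambda|G|^{1/2}.
$$

There are $O(\log^3n)$ triples $(J,j,t)$. Take $z^2=C\log^3n/\alpha$ and enlarge $C_0$. Then (10) fails with probability at most $\alpha/2$. Theorem 3 holds for all base levels at once, so it applies to $\widehat J$.

(b) Take $r_J\asymp h$, and bound each $T$ in (8) by $N_j^{1/q}B_j$. This gives $\widehat R_J\preceq h^{\beta-d/q}$.

(c) Put $r_*=n^{-1/(2\beta+d-d_*/2)}$. Then $r_*\le h$ and

$$
n^{-e}=\max\{h^{\beta-d_*/(2q)},\ r_*^{\beta-d_*/q}\}.
$$

Since $\nu\le\beta/2$, we have $r_*^\nu\ge n^{-1/4}$. We will also use

$$
\Psi(r):=\sigma(r)^2\,r^{-d_*/2}\,r^{\beta(q-2)}\le n^{-qe}\qquad\text{for }r_*\le r\le h. \tag{14}
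$$

This holds because $\Psi$ is a monomial in $r$, with $\Psi(r_*)=r_*^{\beta q-d_*}$ and $\Psi(h)=h^{\beta q-d_*/2}$.

*The base level.* It suffices to bound $\widehat R_J$ for one $J$. Take $r_J\asymp n^{-1/(2m)}$. By the choice of $m$,

$$
s_JN_J^{1/q}\preceq n^{-1/2+3d/(4m)}\le h^\beta\le n^{-e},\qquad \tau_J\preceq n^{-1/2+(d+2)/(4m)},
$$

and so $\tau_J=o(n^{-1/4})$. By (4), (5) and (9), for large $n$,

$$
\|\nabla\widehat u_J-\nabla p\|_\infty\le\tau_J+Cr_J^{m-1}\le n^{-1/4}.
$$

Each node of $G_{j,t}$ is therefore the lowest vertex of a grid cube on which $|\nabla p|\le t+n^{-1/4}+Cr_j$. Assumption 2 gives

$$
|G_{j,t}|\lesssim r_j^{-d}\big(t\vee r_j\vee n^{-1/4}\big)^\kappa. \tag{15}
$$

For $j>J$, (5) gives $|\theta_j(v)|\lesssim n^{-1/2}$. It follows from (9) and (11) that

$$
H_j\preceq\min\{r_j^\beta,\sigma(r_j)\},\qquad U_{j,t}\preceq\sigma(r_j)^2|G_{j,t}|^{1/2}. \tag{16}
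$$

The double sum in (8) has $O(\log^2n)$ terms, so it is enough to bound each of them. Fix $j$ and $t$, and write $r=r_j$ and $T=T(a_{j,t},H_j,U_{j,t})$.

*Case 1: $\beta\le1$ or $t\le(r\vee r_*)^\nu$.* Here $|G_{j,t}|\lesssim r^{-d}(r\vee r_*)^{\kappa\nu}$. This is trivial if $\beta\le1$ and follows from (15) otherwise.

If $r\le r_*$, then $\beta>d/q$ gives

$$
T\lesssim r^{\beta-d/q}r_*^{\kappa\nu/q}\le r_*^{\beta-d_*/q}.
$$

If $r\ge r_*$, then $|G_{j,t}|\lesssim r^{-d_*}$, and (16) gives the following bounds.

- For $q\le2$, we have $T\preceq\sigma(r)r^{-d_*(1/q-1/4)}$. This decreases in $r$ and equals $r_*^{\beta-d_*/q}$ at $r_*$.
- For $q>2$ and $r\ge h$, we have $T\preceq\sigma(r)r^{-d_*/(2q)}\le h^{\beta-d_*/(2q)}$.
- For $q>2$ and $r_*\le r\le h$, we have $T^q\preceq\Psi(r)$, and (14) applies.

*Case 2: $\beta>1$ and $t>(r\vee r_*)^\nu$.* Then $t>n^{-1/4}\ge\tau_J$, so (7) applies. Put $\rho=t^{1/\nu}$, so that $\rho>r\vee r_*$.

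If the sum in (7) is empty, then $T=0$. Otherwise, by (16), each index $i$ in that sum satisfies

$$
t\preceq\min\{r_i^{\beta-1},\sigma(r_i)/r_i\}\le h^{\beta-1}.
$$

Since $\nu\le\beta-1$, this gives $\rho\preceq r_i$ and $\rho\preceq h$. In particular $\rho\le t<1$ for large $n$. By (15) and (16),

$$
\frac{r_i^dU_{i,t}}{\eta_{i,t}^2}\preceq n^{-1}t^{-2}r_i^{-d/2-2}(t\vee r_i)^{\kappa/2}.
$$

The right side decreases in $r_i$, because $\kappa\le d$. Replacing $r_i$ by $\rho$ therefore loses at most a power of $\log n$. Summing over $i$ and using $1+\nu\le\beta$, we get

$$
r^da_{j,t}\preceq n^{-1}\rho^{-d_*/2-2(1+\nu)}\le n^{-1}\rho^{-d_*/2-2\beta}.
$$

Since $\beta q>d$ and $r<\rho$,

$$
T^q\le a_{j,t}B_j^q\preceq r^{\beta q-d}\,n^{-1}\rho^{-d_*/2-2\beta}\le\Psi(\rho).
$$

Finally $r_*<\rho\preceq h$, so (14) gives $\Psi(\rho)\preceq n^{-qe}$. □

### 2.3 Centring at a Rips complex

Let $V$ be a finite set, possibly depending on the data, such that the open $\ell^\infty$ balls of radius $\delta\le1/6$ around $V$ cover the torus. For each base level $J$, consider the Rips complexes on $\{v\in V:\widehat u_J(v)\ge L\}$, in which two vertices are joined when their $\ell^\infty$ distance is less than $2\delta$. As $L$ decreases they form a filtration.

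Deleting the bars shorter than some threshold from these diagrams gives finitely many candidates. Let $\widetilde D$ be a candidate closest to $\widehat D$ in $W_q$, and put $\widetilde R=\widehat R+W_q(\widetilde D,\widehat D)$.

**Corollary 5.** *Under Assumption 1, the $W_q$ ball with centre $\widetilde D$ and radius $\widetilde R$ is honest. If $p$ is Morse–Bott, then $\widetilde R\preceq n^{-e}+\delta$ on $E$ for all large $n$.*

*Proof.* Honesty follows from the triangle inequality.

Balls of this size that meet pairwise have a common intersection, which is a box. By the persistent nerve lemma [Chazal and Oudot, 2008], the Rips filtration has the same diagram as the corresponding unions of balls. These unions are $\sqrt d\,\delta\|\nabla\widehat u_J\|_\infty$-interleaved with the upper level sets of $\widehat u_J$, as in Shin's argument.

For the level $J$ used in Theorem 4(c), we have $\|\nabla\widehat u_J\|_\infty\lesssim1$ and $\|\widehat u_J-p\|_\infty\le s_J+Cr_J^m\preceq n^{-e}$. So its Rips diagram has a matching with $\mathrm{PH}_*(p)$ of bottleneck cost less than some $\eta\preceq n^{-e}+\delta$.

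Delete the Rips bars shorter than $2\eta$. Every remaining Rips bar is matched, and each bar of $\mathrm{PH}_*(p)$ accounts for a cost of at most $2\eta$. Hence $\widetilde R\le2\widehat R+2\eta\,|\mathrm{PH}_*(p)|^{1/q}$. □

If $p$ is also positive, the sample itself can serve as $V$, with $\delta\asymp(\log n/n)^{1/d}$ and probability tending to one. The Rips complex on the data then attains the rate whenever $e\le1/d$, which is always true for $d\le2$. Otherwise one adds vertices until $\delta\le n^{-e}$.

**Remark 6.** For the smoothed target in (2), no smoothness of $p$ is needed if the smoothing kernel is a compactly supported $C^\beta$ probability density. Adding independent noise from the scaled kernel to each observation gives a sample from the smoothed density, whose Hölder norm has a known bound. Theorem 4(a) and (b) then give finite-sample $W_q$ coverage with a radius tending to zero.

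## 3 How small a confidence set can be

The lower bound holds at each individual density. It therefore applies even to an honest procedure designed with that density in mind.

**Theorem 7.** *Let $q$ and $\alpha$ be as in Assumption 1. Let $p$ be a positive Morse–Bott density with $\|p\|_{C^\beta}<M$, and define $e$ by (1). There is $c>0$ such that, for all large $n$, every honest $\mathcal C_n$ satisfies*

$$
\mathbb P_p\big(\operatorname{diam}_{W_q}\mathcal C_n\ge cn^{-e}\big)\ge1-3\alpha.
$$

*Proof.* Suppose first that $d_*>0$. Let $Z$ be a critical manifold of dimension $k$. Fix a small $\varepsilon>0$, let $r\in\{h,r_*\}$, and put $\omega=\varepsilon r^\beta$.

We will construct $N$ smooth functions $\varphi_i$, with $c_\varepsilon r^{-d_*}\le N\le r^{-d_*}$. They have disjoint supports of volume $O(r^d)$, integral zero, and derivatives of order $l$ bounded by $C_lr^{-l}$. For small $\varepsilon$ and large $n$, the functions

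$$
p_\xi=p+\omega\sum_{i=1}^N\xi_i\varphi_i,\qquad\xi\in\{-1,0,1\}^N,
$$

then belong to $\Sigma(\beta,M)$. Write $|\xi|$ for the number of nonzero entries. The construction will ensure that

$$
\mathrm{PH}_*(p_\xi)\text{ has at least }|\xi|\text{ bars of length at least }\omega/2. \tag{17}
$$

*Construction for $\beta<2$.* Since $\nu<1$, the $c'\varepsilon r^\nu$-neighbourhood of $Z$ contains $N$ disjoint cubes of side $r$. On each cube, $p$ oscillates by at most $Cc'\varepsilon r^{1+\nu}$. This is at most $\omega/4$ for small $c'$, because $1+\nu\ge\beta$.

Let $\varphi_i$ be a rescaled copy of a fixed smooth function with integral zero, maximum $1$ and minimum $-1$, supported in the interior of the $i$th cube. If $\xi_i\ne0$, the maximum of $p_\xi$ on this cube exceeds its boundary values by more than $\omega/2$. The oldest component born in the cube thus lives for at least $\omega/2$. This proves (17).

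*Construction for $\beta\ge2$.* Here $d_*=k\ge1$. The Morse–Bott lemma gives a chart $(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$ near a point of $Z$ in which $p=L_0+Q(y)$, with $Q$ a nondegenerate quadratic form. If $k=d$, the variable $y$ is absent.

Let $b\ge0$ be a smooth bump on the unit ball of $\mathbb R^k$ whose only critical point in $\{b>0\}$ is a nondegenerate maximum of height one. Let $\chi\ge0$ be smooth, equal to one for $|y|\le1/2$ and to zero for $|y|\ge1$. Put

$$
\varphi_i(x,y)=\Big(b\Big(\frac{x-x_i}r\Big)-\lambda_i\,b\Big(\frac{x-x_i'}r\Big)\Big)\chi(y/r).
$$

The $2N$ centres are $3r$-separated, with $|x_i-x_i'|=O(r)$. The factor $\lambda_i=1+O(r)$ is chosen to make the integral over the torus vanish.

For $|y|\ge r/2$, we have $|\nabla Q|\gtrsim r$. For small $\varepsilon$, this exceeds the $y$-gradient of the perturbation, which is $O(\varepsilon r^{\beta-1})$. For $|y|<r/2$, the perturbation does not depend on $y$. So every critical point of $p_\xi$ in the chart has $y=0$.

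Consequently, in a fixed interval immediately above $L_0$, all critical values of $p_\xi$ lie in $[L_0+\omega/2,L_0+2\omega]$. They come from exactly $|\xi|$ nondegenerate critical points, all of the same index. Each of these points gives a bar endpoint. No two are ends of the same bar, since their indices would then differ by one. The other end of each such bar is therefore at least $\omega/2$ away, which proves (17).

*Separation.* The diagram $\mathrm{PH}_*(p)$ is finite, so any matching leaves all but $O(1)$ of the bars in (17) unmatched. Once $|\xi|$ exceeds a constant,

$$
W_q\big(\mathrm{PH}_*(p_\xi),\mathrm{PH}_*(p)\big)\ge\frac\omega4\Big(\frac{|\xi|}2\Big)^{1/q}. \tag{18}
$$

Draw the $\xi_i$ independently, with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=\pi/2$. Take $\pi=N^{-1/2}$ if $r=h$, and $\pi=1$ if $r=r_*$. Since $N\pi\to\infty$, the set $\Xi=\{|\xi|\ge N\pi/2\}$ has probability tending to one. On $\Xi$, the bound (18) is at least a constant times $h^{\beta-d_*/(2q)}$ or $r_*^{\beta-d_*/q}$, respectively. Choose the value of $r$ for which this is $n^{-e}$.

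*Indistinguishability.* Let $\overline{\mathbb P}$ be the mixture of the laws of the sample under $p_\xi$. Put $g_i=\omega^2\int\varphi_i^2/p$, so that $ng_i\le C\varepsilon^2nr^{2\beta+d}\le C\varepsilon^2$. With $\xi'$ an independent copy of $\xi$,

$$
\int\frac{(d\overline{\mathbb P})^2}{d\mathbb P_p}=\mathbb E\Big(1+\sum_i\xi_i\xi_i'g_i\Big)^n\le\prod_i\big(1+\pi^2(\cosh(ng_i)-1)\big)\le\exp\big(C\varepsilon^4N\pi^2(nr^{2\beta+d})^2\big).
$$

Both choices of $(r,\pi)$ satisfy $N\pi^2(nr^{2\beta+d})^2\le1$. For small $\varepsilon$, the total variation distance between $\overline{\mathbb P}$ and $\mathbb P_p$ is therefore at most $\alpha/2$.

By honesty, $\mathcal C_n$ contains $\mathrm{PH}_*(p_\xi)$ for some $\xi\in\Xi$ with $\overline{\mathbb P}$-probability at least $1-\alpha-o(1)$. Under $\mathbb P_p$, it then contains both such a diagram and $\mathrm{PH}_*(p)$ with probability at least $1-5\alpha/2-o(1)$. Together with (18), this proves the theorem when $d_*>0$.

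*The case $d_*=0$.* Now $n^{-e}=h^\beta$. Use the single alternative $p+\varepsilon h^\beta\varphi$, where $\varphi$ is a bump of scale $h$ and integral zero that equals one at a global maximum of $p$. The birth of the infinite bar of degree zero moves by at least $\varepsilon h^\beta$. The second moment of the likelihood ratio is at most $\exp(C\varepsilon^2)$, and the preceding argument applies. □

### 3.1 Toy examples

Take $d=q=2$. The table gives the exponent $e$ for three kinds of positive Morse–Bott density, and the exponent in (3) for comparison. The second row corresponds to the noisy circle in Shin's experiments.

| Density | $\beta=3/2$ | $\beta=2$ |
|---|---|---|
| Morse ($k=0$) | $2/9$ | $1/3$ |
| With a circle of maxima ($k=1$) | $3/17$ | $3/11$ |
| Uniform ($k=2$) | $1/8$ | $1/5$ |
| Exponent in (3) | $1/10$ | $1/6$ |

Formula (1) changes form at $\beta=1$ and at $\beta=2$. For $\beta\le1$ we have $d_*=d$, and the shape of $p$ does not affect the exponent. For $1<\beta<2$, the undetected bars of scale $r$ in the lower bound lie in a tube of width $r^{\beta-1}$ around the critical set. For $\beta\ge2$ we have $d_*=k$. At a Morse density, every permitted $W_q$ then has the bottleneck exponent $\beta/(2\beta+d)$.

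Theorems 4 and 7 determine the power of $n$, but they leave the optimal power of $\log n$ open. The constants in (8) are conservative, and evaluating the radius uses grids even when the centre is computed from the sample.
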